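\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{test}{Test Procedure}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bP}{\bar\Phi}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}

\title{\textbf{Asymptotically Exact Multiple Testing under\\ Arbitrarily Slow Decay of Correlation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test $n$ Normal means, of which $o(n)$ are nonzero, under unknown correlation. The \v Sid\'ak and adjusted Bonferroni procedures are known to have limiting familywise error rate (FWER) exactly $\alpha$ when the correlations at lag $m$ are $o(1/\log m)$. We remove this rate by replacing $n$ with an effective number of tests, computed from the observations and a bound $\epsilon_n$ on the proportion of false nulls. If the long-range correlations are at most $r_n\to0$, the resulting procedures are asymptotically exact whenever $r_n\log n\le c\log(1/\epsilon_n)$, for an absolute constant $c$. In particular, under polynomial sparsity the correlations may decay arbitrarily slowly. No stationarity or factor structure is assumed. An impossibility theorem shows that this trade-off between dependence and sparsity is optimal up to the value of $c$. We also treat the generalized FWER, power, and both-sided alternatives.
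\end{abstract}

\section{Introduction}

Test statistics in large studies are usually correlated, and often only one realization of the vector of statistics is available. A procedure is called \emph{asymptotically exact} if its FWER tends to the nominal level $\alpha$ as the number $n$ of hypotheses grows. \citet{DDa} prove that the \v Sid\'ak procedure and an adjusted Bonferroni procedure have this property for Normal statistics. They assume that the proportion of false nulls vanishes, and that the correlations at lag $m$ are bounded away from $\pm1$ and are $o(1/\log m)$. This rate goes back to \citet{Berman}, and to \citet{Husler} for nonstationary sequences. Other conditions under which the maximum behaves as under independence appear in \citet{LLR} and \citet{Heiny}.

For fixed cutoffs the logarithmic rate is a real barrier. At and beyond it, the limit law of the maximum changes \citep{MY,LM}, so the cutoff has to adapt to the dependence. This has been achieved when the dependence is essentially one common factor. \citet{DDb} give an exact procedure under equicorrelation, and raise the problem of more general structures. \citet{McCormick} shows that standardizing by the sample mean and variance restores the Gumbel limit for a stationary sequence whose autocorrelation satisfies $n^{-1}\sum_{m\le n}|\rho(m)-\rho(n)|=o(1/\log n)$. For general slowly decaying correlations this standardization fails (Remark~\ref{rem:fail}).

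A second line of work describes the realized distribution of correlated null statistics through Hermite polynomials \citep{Efron,Schwartzman,DR}. \citet{SS} and \citet{KKP} fit such expansions to data, mainly for false discovery rate analysis. \citet{JC} use the empirical characteristic function to estimate a null distribution in the presence of signals. Our estimator combines these two ideas. The difficulty is that the FWER depends on the few largest null statistics, which may be hidden among many signals, whereas these methods describe the bulk.

We prove that the bulk does determine the right cutoff, however slowly the correlations vanish. Given a bound $\epsilon_n$ on the proportion of false nulls, the admissible size of the long-range correlations grows from $o(1/\log n)$ to any vanishing sequence below $c\log(1/\epsilon_n)/\log n$. We also show that this order cannot be improved. The exactness theorem of \citet{DDa} follows as a special case. To our knowledge, no earlier procedure is known to be exact under a decay assumption with no rate and no further structure.

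Section~\ref{sec2} sets up the model and defines the effective number of tests. Section~\ref{sec3} contains the exactness and impossibility theorems. Sections~\ref{sec4} and~\ref{sec5} deal with power and both-sided alternatives, and Section~\ref{sec6} discusses limitations. Proofs are collected in the appendix.

\section{Preliminaries}\label{sec2}

Let $\phi$ and $\bP$ be the standard Normal density and upper tail function, and put $u=\sqrt{2\log n}$. We observe a Normal vector $X=(X_1,\dots,X_n)$ with means $\mu_i$, unit variances and correlation matrix $\Sigma_n=(\rho_{ij})$, which may be singular. All parameters may change with $n$. Until Section~\ref{sec5} we test
\[
H_{0i}:\mu_i=0\quad\text{against}\quad H_{1i}:\mu_i>0,
\]
with $p$-values $p_i=\bP(X_i)$. The sets of true and false nulls are $\cI_0$ and $\cI_1$, of sizes $n_0$ and $n_1$.

Our dependence condition is that, for a sequence $r_n\in[0,1)$ and constants $\gamma\in(0,1)$ and $0<\nu<\min\{\frac12,\frac{1-\gamma}{1+\gamma}\}$,
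\begin{equation}\label{dep}
r_n\to0,\qquad \max_{i\ne j}\rho_{ij}\le\gamma,\qquad \#\{(i,j):|\rho_{ij}|>r_n\}=O(n^{1+\nu}).
\end{equation}
Suppose, for instance, that $|\rho_{ij}|\le\rho_{|i-j|}$ for $i\neq j$, where $\sup_m\rho_m<1$ and $\rho_m\to0$. Then \eqref{dep} holds with $r_n=\sup_{m\ge n^\nu}\rho_m$. The assumption $\rho_m=o(1/\log m)$ gives $r_n\log n\to0$.

Let $H_k$ be the Hermite polynomials, defined by $e^{zx-z^2/2}=\sum_kz^kH_k(x)/k!$. Put $c_0=\bP$ and $c_k=\phi H_{k-1}$ for $k\ge1$, so that $c_k(t)=\int_t^\infty H_k\phi$. Define the unobserved null moments $\eta_k=n^{-1}\sum_{j\in\cI_0}H_k(X_j)$. Then, in $L^2$,
\begin{equation}\label{expand}
\#\{j\in\cI_0:X_j>t\}=n\sum_{k\ge0}\frac{\eta_kc_k(t)}{k!},\qquad
\frac1n\sum_{j\in\cI_0}e^{\ii\omega X_j+\omega^2/2}=\sum_{k\ge0}\frac{\eta_k(\ii\omega)^k}{k!}.
\end{equation}
We estimate the first few $\eta_k$ from the second identity and substitute them in the first.

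Fix $\epsilon_n\in[1/n,1)$ with $\epsilon_n\to0$, and set
\[
K=\Big\lfloor\frac1{40}\log\frac1{\epsilon_n}\Big\rfloor,\qquad \hat F(\omega)=\frac1n\sum_{j=1}^ne^{\ii\omega X_j+\omega^2/2}.
\]
Let $\hat Q(\omega)=\sum_{k\le K}\hat\eta_k(\ii\omega)^k/k!$ be the orthogonal projection of $\hat F$ in $L^2[-u/3,u/3]$ onto the polynomials of degree at most $K$. The $\hat\eta_k$ are real, because $\hat F(-\omega)$ is the conjugate of $\hat F(\omega)$. Define
\[
\hat\Lambda(t)=n\sum_{k\le K}\frac{\hat\eta_kc_k(t)}{k!},\qquad
\hat G(t)=u\int_t^\infty\hat\Lambda(s)\,ds,\qquad
\hat t=\sup\{t\ge0:\hat G(t)\ge1\},
\]
with $\sup\emptyset=0$. The \emph{effective number of tests} is
\[
\hat n=1/\bP(\hat t).
\]
The name is borrowed from genetics, where such numbers are computed from the correlation matrix \citep{Nyholt}. Here $\hat n$ depends only on $X$ and $\epsilon_n$.

\section{Main Results}\label{sec3}

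We use the two procedures studied by \citet{DDa}, with $\hat n$ in place of $n$.

\begin{test}[Calibrated Bonferroni]\label{tp1}
Reject $H_{0i}$ when $p_i<-\log(1-\alpha)/\hat n$.
\end{test}

\begin{test}[Calibrated \v Sid\'ak]\label{tp2}
Reject $H_{0i}$ when $p_i<1-(1-\alpha)^{1/\hat n}$.
\end{test}

The underlying probabilistic result says that small null $p$-values occur as often as they would among $\hat n$ independent tests.

\begin{theorem}\label{thm:poisson}
Assume \eqref{dep}, and suppose that for all large $n$
\begin{equation}\label{trade}
n_1\le\epsilon_nn\qquad\text{and}\qquad r_n\log n\le10^{-6}\log(1/\epsilon_n).
\end{equation}
The nonzero means may have any sizes and signs. If $\hat\tau_n$ are random variables converging in probability to a constant $\tau\in(0,\infty)$, then
\[
\#\{i\in\cI_0:p_i<\hat\tau_n/\hat n\}\xrightarrow{d}\mathrm{Poisson}(\tau).
\]
Moreover $\log\hat n/\log n\to1$ in probability. If $r_n\log n\to0$, then $\hat n/n\to1$ in probability.
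\end{theorem}

Since $\hat n\to\infty$ in probability, both procedures have this form with $\tau=-\log(1-\alpha)$. This gives our main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{dep} and \eqref{trade}, and let $\alpha\in(0,1)$. Then Test Procedures~\ref{tp1} and~\ref{tp2} both satisfy
\[
\lim_{n\to\infty}FWER=\alpha,
\]
and their numbers of false rejections converge in law to $\mathrm{Poisson}(-\log(1-\alpha))$.
\end{theorem}

For sequences with $|\rho_{ij}|\le\rho_{|i-j|}$ and $\sup_m\rho_m<1$, the theorem covers the following cases.
\begin{center}
\begin{tabular}{ll}
\toprule
Decay of correlations & Admissible bound on $n_1/n$\\
\midrule
$\rho_m=O(1/\log m)$ & any $\epsilon_n\to0$\\
$\rho_m=O((\log m)^{-a})$, $0<a<1$ & $\epsilon_n=\exp\{-(\log n)^b\}$, any $b\in(1-a,1]$\\
$\rho_m\to0$ at any rate & $\epsilon_n=n^{-b}$, any $b\in(0,1]$\\
\bottomrule
\end{tabular}
\end{center}

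\begin{remark}
Suppose that $\rho_m=o(1/\log m)$ and $n_0/n\to1$. Apply Theorem~\ref{thm:poisson} with $\epsilon_n=\max\{n_1,1\}/n$. Since $\hat n/n\to1$, we may take $\hat\tau_n=\tau_n\hat n/n$ for any constants $\tau_n\to\tau$. Thus the uncalibrated procedures are exact, which is Theorem~3.2 of \citet{DDa}.
\end{remark}

\begin{remark}
For fixed $k$, choose $\tau$ with $\PP\{\mathrm{Poisson}(\tau)\ge k\}=\alpha$. By Theorem~\ref{thm:poisson}, the rule $p_i<\tau/\hat n$ has $k$-FWER tending to $\alpha$.
\end{remark}

\begin{remark}\label{rem:fail}
Simpler cutoffs fail under \eqref{dep}, even at the global null. Let $r_n\to0$ and $L=r_n\log n\to\infty$. A deterministic cutoff that is exact under independence has FWER tending to $0$ under equicorrelation $r_n$, by \eqref{equi} below.

Next, take two independent equicorrelated blocks of size $n/2$, with common factors $\sqrt{r_n}\xi_1$ and $\sqrt{r_n}\xi_2$. Put $d=(\xi_1-\xi_2)/2$ and $q_n=\bP^{-1}(1/n)$. The sample variance is $s^2=1-r_n+r_nd^2+O_P(n^{-1/2})$, and $\max_iX_i-\bar X=\sqrt{1-r_n}\,q_n+O_P(\sqrt{r_n})$. Hence
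\[
u\Big(\frac{\max_iX_i-\bar X}{s}-q_n\Big)=-(1+o_P(1))Ld^2+O_P(\sqrt L)\longrightarrow-\infty
\]
in probability. So the \v Sid\'ak procedure applied to standardized data also has FWER tending to $0$.
\end{remark}

The relation \eqref{trade} is necessary up to its constant. To state this we must exclude trivially exact rules, such as rejecting everything with probability $\alpha$. We do so by asking that the number of false rejections be bounded in probability, as it is in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1)$, $r_n\to0$ and $\epsilon_n\to0$, with
\[
\liminf_{n\to\infty}\frac{r_n\log n}{\log(1/\epsilon_n)}>1.
\]
There are matrices $\Sigma_n$ with all off-diagonal entries in $\{0,r_n\}$ for which the following holds. No rule that rejects when $X_i$ exceeds a common cutoff has both $FWER\to\alpha$ and $O_P(1)$ false rejections along every sequence of configurations with $n_1\le\epsilon_nn$. This is so even if the cutoff is randomized and depends on $X$ and $\Sigma_n$.
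\end{theorem}

\section{Power Analysis}\label{sec4}

Let $AnyPwr$ be the probability of rejecting at least one false null. Write either calibrated procedure as rejecting when $X_i>\hat c$. The cutoff $\hat c$ tracks the unobserved largest null statistic.

\begin{theorem}\label{thm:power}
Assume \eqref{dep} and \eqref{trade}. Then $\hat c=\max_{i\in\cI_0}X_i+O_P(1/u)$, and $AnyPwr\to1$ if $\max_i\mu_i-u\to\infty$. If all correlations are at least $s_n\ge0$, then $AnyPwr\to1$ under the weaker condition $\max_i\mu_i-\sqrt{1-s_n}\,u\to\infty$.
\end{theorem}

For example, suppose that $s_nu\to\infty$ and that there is a single nonzero mean, equal to $(1-s_n/4)u$. The calibrated procedures detect it with probability tending to $1$. The uncalibrated ones have cutoff $u-o(1)$, and detect it with probability tending to $0$.

\section{Extension to Both-sided Testing}\label{sec5}

Now let the alternatives be $\mu_i\ne0$. Compute the effective number of tests $\hat n_\pm$ from the $2n$ observations $(X,-X)$, with the same $\epsilon_n$.

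\begin{test}[Both-sided calibration]\label{tp3}
Reject $H_{0i}$ when $\bP(|X_i|)$ is smaller than $-\log(1-\alpha)/\hat n_\pm$ (Bonferroni version), or smaller than $1-(1-\alpha)^{1/\hat n_\pm}$ (\v Sid\'ak version).
\end{test}

\begin{theorem}\label{thm:two}
Assume \eqref{dep}, and assume \eqref{trade} with $\log(2n)$ in place of $\log n$. Then the conclusions of Theorem~\ref{thm:main} hold for both versions of Test Procedure~\ref{tp3}.
\end{theorem}

\section{Concluding Remarks}\label{sec6}

The rate $o(1/\log m)$ limits fixed cutoffs, but not exact FWER control itself. For data-dependent cutoffs and vanishing long-range correlations, the boundary is $r_n\log n\asymp\log(1/\epsilon_n)$. Its exact constant lies between $10^{-6}$ and $1$ and remains open.

The procedures need the bound $\epsilon_n$. Unlike the Bonferroni procedure, they come with no guarantee for configurations that violate it. The results are also purely asymptotic. The constant $1/40$ in $K$ was chosen to simplify the proof and is far too small for realistic $n$, and we report no simulations. Finally, \eqref{dep} excludes a nonvanishing common factor, so our theorems do not contain those of \citet{McCormick} or \citet{DDb}.

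\appendix
\section*{Appendix}

\section{Proofs of the results in Section~\ref{sec3}}

We view the null statistics as the endpoint of a Brownian motion on $[0,1]$. Given the path up to time $1-T/u^2$, with $T$ large, the number of high exceedances is nearly Poisson. The main step, Proposition~\ref{prop:multi}, shows that its conditional mean is close to the low-degree part of the first series in \eqref{expand}. Proposition~\ref{prop:est} then shows that $\hat\Lambda$ estimates this low-degree part.

\subsection{Notation and standard facts}

Write $r=r_n$ and $L=r\log n=o(\log n)$. Unless stated otherwise, $i$ and $j$ range over $\cI_0$. A pair $i\ne j$ is \emph{near}, written $i\sim j$, if $|\rho_{ij}|>r$, and is \emph{far} otherwise. For $A>0$ put
\[
M=\max_jX_j,\qquad N(t)=\#\{j:X_j>t\},\qquad \|f\|_A=u\int_{M-A/u}^\infty|f(t)|\,dt.
\]
The letters $C,c$ denote positive constants not depending on $n$.

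Let $\kappa=1/500$. Since $1+\nu<2/(1+\gamma)$, we can fix $\delta_0\in(0,\kappa/216]$ with $2(1-\delta_0)^2\{(1+\gamma)^{-1}-\delta_0\}>1+\nu$. Then $\cE(t)=n^{1+\nu}\exp[-t^2\{(1+\gamma)^{-1}-\delta_0\}]$ satisfies
\begin{equation}\label{E}
\cE((1-\delta_0)u)+u\int_{(1-\delta_0)u}^\infty\sqrt{\cE(t)}\,dt\le Cn^{-c}.
\end{equation}

For jointly Normal standard variables $\xi,\xi'$ with correlation $\rho$, we have $\EE H_k(\xi)H_l(\xi')=k!\rho^k\mathbf 1_{k=l}$. Also
\[
\mathbf 1_{\xi>a}=\sum_k\frac{c_k(a)H_k(\xi)}{k!},\qquad \sum_k\frac{c_k(a)^2}{k!}=\bP(a),\qquad |H_k(x)|\le(|x|+\sqrt k)^k.
\]
The last bound follows from $H_k(x)=\EE(x+\ii\xi)^k$ and Minkowski's inequality. For $y,J\ge0$ we use
\begin{equation}\label{tail}
\sum_{k\ge J}\frac{y^k}{k!}\le x^{-J}e^{xy}\quad(x\ge1),\qquad \sum_{k\le J}\frac{y^k}{k!}\le x^{-J}e^{xy}\quad(0<x\le1).
\end{equation}
The nonincreasing function $\psi(a)=\exp(-a_+^2/4)$ satisfies
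\begin{equation}\label{psi}
\bP(a)^{1/2}\le\psi(a)\le e^{-\lambda a+\lambda^2}\qquad(\lambda\ge0).
\end{equation}

\begin{lemma}[Theorem 2.1 of \citealp{LS}]\label{lem:LS}
Let $\xi,\xi'$ be centered Normal vectors with unit variances and correlations $\rho_{ij},\rho'_{ij}$. Put $m_{ij}=\max\{|\rho_{ij}|,|\rho'_{ij}|\}$. For all real $a_j$,
\[
\PP(\xi_j\le a_j\ \forall j)-\PP(\xi'_j\le a_j\ \forall j)\le\frac1{2\pi}\sum_{i<j}(\arcsin\rho_{ij}-\arcsin\rho'_{ij})_+\exp\Big\{-\frac{a_i^2+a_j^2}{2(1+m_{ij})}\Big\}.
\]
\end{lemma}

Singular matrices are covered by continuity. Keep each index independently with probability $1-z$, and compare the retained coordinates with independent ones in both directions. This gives, for $z\in[0,1]$,
\begin{equation}\label{pgf}
\Big|\EE z^{\#\{j:\xi_j>a_j\}}-\prod_j\{1-(1-z)\bP(a_j)\}\Big|\le\sum_{i\ne j}|\rho_{ij}|\psi(a_i)\psi(a_j).
\end{equation}

\subsection{The largest null statistics}

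\begin{lemma}\label{lem:loc}
We have $\PP(M\le u)\to1$, $n\bP(M)=O_P(e^{2L})$, and $M/u\to1$ in probability.
\end{lemma}

\begin{proof}
The first claim follows from $n\bP(u)\to0$. Under equicorrelation $r$ the maximum is $M^{\rm eq}=\sqrt r\,\xi+\sqrt{1-r}\,M'$, where $M'$ is the maximum of $n_0\sim n$ independent standard Normals. Here $\log(n\bP(M'))=O_P(1)$ and $M'/u\to1$ in probability. Mills' ratio therefore gives
\begin{equation}\label{equi}
\log(n\bP(M^{\rm eq}))=\tfrac12\{M'^2-(M^{\rm eq})^2\}+O_P(1)=(1+o_P(1))L+O_P(1+\sqrt L).
\end{equation}
The right side is at most $2L+O_P(1)$. In Lemma~\ref{lem:LS} with $\rho'_{ij}=r$, only pairs with $r<\rho_{ij}\le\gamma$ contribute. So $\PP(M\le t)\le\PP(M^{\rm eq}\le t)+C\cE(t)$. Apply this at the level $t=(1-o(1))u$ defined by $n\bP(t)=xe^{2L}$, use \eqref{E}, and let $n\to\infty$ and then $x\to\infty$. This proves the second claim. The third follows from the first two.
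\end{proof}

The next proof is a localized form of the integration by parts that is standard for Gaussian Gibbs measures; see, for example, \citet{Chatterjee}.

\begin{lemma}\label{lem:freeze}
For fixed $\delta>0$ and $\beta=(1+\delta)u$, we have $\sum_je^{\beta(X_j-M)}=O_P(1)$.
\end{lemma}

\begin{proof}
Let $\pi_j=e^{\beta X_j}/\sum_ie^{\beta X_i}$, $S=\sum_j\pi_j^2$ and $U=\sum_{i\sim j}\pi_i\pi_j\le1$. The sum in the lemma equals $1/\max_j\pi_j\le1/S$, so it suffices to show that $1/S=O_P(1)$.

With $v=u/(1+\gamma)\le\beta$, we have $U\le e^{-2vM}\sum_{i\sim j}e^{v(X_i+X_j)}$. The last sum has mean at most $Cn^{1+\nu+2/(1+\gamma)}$, while $e^{-2vM}=n^{-4/(1+\gamma)+o_P(1)}$. Hence $U\to0$ in probability, and $\EE U\to0$.

Fix a small $\zeta>0$. Choose a smooth $\chi:[0,1]\to[0,1]$ that equals $1$ on $[0,\zeta^2]$, vanishes on $[\zeta,1]$, and satisfies $s|\chi'(s)|\le2/\log(1/\zeta)$. Gaussian integration by parts gives
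\[
\EE\Big[\chi(S)\sum_i\pi_iX_i\Big]=\beta\,\EE\Big[\chi(S)\Big(1-\sum_{i,j}\pi_i\pi_j\rho_{ij}\Big)\Big]+\EE\Big[\chi'(S)\sum_{i,j}\pi_i\rho_{ij}\partial_jS\Big].
\]
The left side is at most $u\EE\chi(S)+\EE(M-u)_+=u\EE\chi(S)+o(1)$. On the right, $\sum\pi_i\pi_j\rho_{ij}\le S+r+U$. Also $\partial_jS=2\beta(\pi_j^2-S\pi_j)$, so $\sum_j|\partial_jS|\le4\beta S$. Dividing by $\beta$, we obtain
\[
\Big(\frac\delta{1+\delta}-\zeta\Big)\limsup_n\EE\chi(S)\le\frac8{\log(1/\zeta)}.
\]
Since $\PP(S\le\zeta^2)\le\EE\chi(S)$, letting $\zeta\downarrow0$ finishes the proof.
\end{proof}

\subsection{The conditional mean is determined by low degrees}

Enlarge the probability space so that $(X_j)_{j\in\cI_0}=B(1)$, where $B$ is a Brownian motion with $\mathrm{Cov}(B_i(s),B_j(s))=s\rho_{ij}$. For $h\in(0,1]$ put $\cF_h=\sigma(B(s):s\le1-h)$ and
\[
T=hu^2,\qquad a_j=\frac{t-B_j(1-h)}{\sqrt h},\qquad \xi_j=\frac{X_j-B_j(1-h)}{\sqrt h}.
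\]
The vector $\xi$ is independent of $\cF_h$ and has correlations $\rho_{ij}$, and $N(t)=\#\{j:\xi_j>a_j\}$. Define
\begin{align*}
\Lambda_h(t)&=\sum_j\bP(a_j),&\Pi_h(t)&=\sum_j\sum_{k\le\kappa T}\frac{c_k(a_j)H_k(\xi_j)}{k!},\\
R_h(t)&=\sum_{i\sim j}\psi(a_i)\psi(a_j),&V_k&=\frac1{k!}\sum_{i,j}c_k(a_i)c_k(a_j)\rho_{ij}^k.
\end{align*}
Thus $\Lambda_h=\EE[N\mid\cF_h]$ and $\Pi_1=n\sum_{k\le\kappa u^2}\eta_kc_k/k!$. The quantity $V_k\ge0$ is the conditional second moment of the degree-$k$ part of $N(t)$, and $\sum_kV_k=\EE[N(t)^2\mid\cF_h]$.

\begin{proposition}\label{prop:multi}
For all $A,\zeta>0$,
\[
\lim_{T_0\to\infty}\limsup_{n\to\infty}\PP\big(\|\Pi_1-\Lambda_{T_0/u^2}\|_A>\zeta\big)=0.
\]
\end{proposition}

We prove this by comparing the $\Pi_h$ along a geometric sequence of scales.

\begin{lemma}\label{lem:two}
For $\theta\in(0,1)$ and $D=\kappa T$,
\[
\EE[(\Pi_h(t)-\Pi_{\theta h}(t))^2\mid\cF_h]\le e^{-\theta D/6}\,\EE[N(t)^2\mid\cF_h]+\sum_{D/2<k<2D}V_k.
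\]
\end{lemma}

\begin{proof}
Write $\xi=\sqrt{1-\theta}\,\xi'+\sqrt\theta\,\xi''$, where $\xi'$ and $\xi''$ are the standardized increments of $B$ on $[1-h,1-\theta h]$ and $[1-\theta h,1]$. The addition formula for Hermite polynomials gives $N(t)=\sum_{k}\sum_{l\le k}N_{k,l}$, where
\[
N_{k,l}=\binom kl(1-\theta)^{(k-l)/2}\theta^{l/2}\sum_j\frac{c_k(a_j)}{k!}H_{k-l}(\xi'_j)H_l(\xi''_j).
\]
Given $\cF_h$, these terms are orthogonal, with second moments $\binom kl\theta^l(1-\theta)^{k-l}V_k$. The terms with $k\le D$ sum to $\Pi_h$. By uniqueness of the Hermite expansion in each $\xi''_j$, the terms with $l\le\theta D$ sum to $\Pi_{\theta h}$. So the left side equals $\sum_k\lambda_kV_k$, where
\[
\lambda_k=\PP\{\mathrm{Bin}(k,\theta)>\theta D\}\quad(k\le D),\qquad\lambda_k=\PP\{\mathrm{Bin}(k,\theta)\le\theta D\}\quad(k>D).
\]
For $k\le D/2$, Markov's inequality gives $\lambda_k\le2^{-\theta D}(1+\theta)^k\le e^{-\theta D/6}$. For $k\ge2D$, it gives $\lambda_k\le2^{\theta D}(1-\theta/2)^k\le e^{-\theta D/6}$. For the remaining $k$ use $\lambda_k\le1$.
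\end{proof}

Fix $\delta\in(0,\delta_0]$, and put
\[
\beta=(1+\delta)u,\qquad b=\beta\sqrt h,\qquad w_j=e^{-ba_j+b^2/2},\qquad W_h(t)=\sum_jw_j.
\]
Note that $T\le b^2\le2T$ and that $W_h(t)$ is proportional to $e^{-\beta t}$. Let $t_h$ be the smallest $t\ge(1-\delta_0)u$ with $W_h(t)\le e^{4\delta T}$. It is $\cF_h$-measurable, and
\begin{equation}\label{good}
W_h(t)\le e^{4\delta T-u(t-t_h)},\qquad \min_ja_j\ge(\tfrac12-4\delta)b\ge0.45\,b\qquad(t\ge t_h).
\end{equation}
Given $T_0\ge1$, let $h_m=2^mT_0/u^2$ for $0\le m\le m^*$, where $h_{m^*}\in(\delta/8,\delta/4]$. There are $O(\log\log n)$ such scales.

\begin{lemma}\label{lem:window}
For fixed $A$ and $\delta$,
\[
\lim_{T_0\to\infty}\limsup_{n\to\infty}\PP\big(t_{h_m}>M-A/u\text{ for some }m\le m^*\big)=0.
\]
\end{lemma}

\begin{proof}
Let $h\le\delta/4$, so that $\beta(1-h)\ge(1+\delta/2)u$. Given $B(1)$, the variable $B_j(1-h)$ is Normal with mean $(1-h)X_j$ and variance $h(1-h)$. On the event $\{M-A/u\ge(1-\delta)u\}$, whose probability tends to one, it follows that
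\[
\EE[W_h(M-A/u)\mid B(1)]\le e^{2A+\beta h(\beta-M)}\sum_je^{\beta(1-h)(X_j-M)}\le Ye^{2A+3\delta T}.
\]
Here $Y=\sum_je^{(1+\delta/2)u(X_j-M)}$, which is $O_P(1)$ by Lemma~\ref{lem:freeze}. By Markov's inequality, the conditional probability of the event in the lemma is at most $Ye^{2A}\sum_{m\ge0}e^{-\delta2^mT_0}$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:step}
For all large $n$, uniformly in $u^{-2}\le h\le\delta/4$,
\[
\EE\Big[u\int_{t_h}^\infty|\Pi_h-\Pi_{h/2}|\Big]\le4e^{-\kappa T/48}+Cn^{-c}.
\]
If $T\ge1$ is fixed and $h=T/u^2$, then also
\[
\EE\Big[u\int_{t_h}^\infty|\Pi_h-\Lambda_h|\Big]\le2e^{-\kappa T/48}+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Near pairs.} For $t>0$, apply \eqref{psi} with $\lambda=v\sqrt h$ and $v=t/(1+\gamma)$. This gives $\EE\psi(a_i)\psi(a_j)\le\exp\{v^2(1+\gamma)-2vt+2v^2h\}$ for $i\neq j$. Since $2h\le\delta_0$,
\begin{equation}\label{R}
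\EE R_h(t)\le C\cE(t).
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{psi}, near pairs contribute at most $R_h(t)$ to $\EE[N(t)^2\mid\cF_h]$, and at most $R_h(t)$ to any sum of distinct $V_k$.

\emph{Hermite coefficients.} Let $1\le k\le b^2$ and $y=a_j-b$, so that $e^{-a_j^2/2}=w_je^{-y^2/2}$. Using $k|y|/(2b)\le y^2/4+k/4$, we get
\begin{equation}\label{coef}
|c_k(a_j)|\le w_je^{-y^2/2}(2b+|y|)^k\le w_je^{-y^2/4}(3b)^k.
\end{equation}
Now let $t\ge t_h$ and write $W=W_h(t)$. By \eqref{coef} and \eqref{good},
\[
c_k(a_j)^2\le w_je^{-a_j^2/2}(18T)^k\le w_je^{-T/10}(18T)^k.
\]
So the diagonal contributes at most $We^{-T/10}(18T)^k/k!$ to $V_k$, and far pairs contribute at most $W^2(18rT)^k/k!$. By \eqref{tail}, with $x=e^{-7}$ and $x=e$ respectively,
\begin{equation}\label{sums}
\sum_{k\le2\kappa T}\frac{(18T)^k}{k!}\le e^{T/20},\qquad\sum_{k\ge\kappa T/2}\frac{(18rT)^k}{k!}\le e^{-\kappa T/2+18erT}.
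\end{equation}

\emph{Second moment.} The exponential Markov inequality gives $\bP(a_j)\le w_j$ and $\PP(\xi_i>a_i,\xi_j>a_j\mid\cF_h)\le w_iw_je^{b^2\rho_{ij}}$. Hence
\[
\EE[N(t)^2\mid\cF_h]\le W+W^2e^{2rT}+R_h(t).
\]

\emph{Conclusion.} Take $n$ so large that $18er\le\delta$. Lemma~\ref{lem:two} with $\theta=1/2$ gives, for $t\ge t_h$,
\begin{align*}
\EE[(\Pi_h-\Pi_{h/2})^2\mid\cF_h]&\le e^{-\kappa T/12}(W+W^2e^{\delta T})+We^{-T/20}+W^2e^{-\kappa T/2+\delta T}+2R_h\\
&\le4e^{-\kappa T/24-u(t-t_h)}+2R_h.
\end{align*}
The second line uses \eqref{good} and $9\delta\le\kappa/24$. Take square roots, integrate over $t\ge t_h$, and use \eqref{R} and \eqref{E}. This proves the first claim. The second follows in the same way from
\[
\EE[(\Pi_h-\Lambda_h)^2\mid\cF_h]=\sum_{1\le k\le\kappa T}V_k\le We^{-T/20}+W^2(e^{18rT}-1)+R_h,
\]
since $rT\to0$ when $T$ is fixed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
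We first pass from scale $1$ to scale $\theta=h_{m^*}>\delta/8$. At $h=1$ we have $T=u^2$ and $a_j=t$. Repeat the bounds above with $b=u$, so that each weight is $W/n$ with $W=e^{u(u-t)}$. For near pairs use $\PP(X_i+X_j>2t)\le e^{-t^2/(1+\gamma)}$, valid for $t>0$. Then, for $1\le k\le u^2$,
\[
\EE N(t)^2\le W+W^2n^{2r}+C\cE(t),\qquad V_k\le W^2(r^k+Cn^{-1/2})\frac{(18T)^k}{k!}.
\]
Since $e^{T/20}=n^{1/10}$, Lemma~\ref{lem:two} and \eqref{sums} give, for some $c_1=c_1(\delta)>0$,
\[
\EE(\Pi_1(t)-\Pi_\theta(t))^2\le Cn^{-c_1}(W+W^2)+C\cE(t).
\]
Put $\delta'=\min\{\delta_0,c_1/8\}$. At $t=(1-\delta')u$ we have $W=n^{2\delta'}\le n^{c_1/4}$. Therefore $\EE[u\int_{(1-\delta')u}^\infty|\Pi_1-\Pi_\theta|]\to0$. By Lemma~\ref{lem:loc}, $\|\Pi_1-\Pi_\theta\|_A\to0$ in probability.

Next write
\[
\Pi_\theta-\Lambda_{h_0}=\sum_{m=1}^{m^*}(\Pi_{h_m}-\Pi_{h_m/2})+(\Pi_{h_0}-\Lambda_{h_0}).
\]
Outside the event of Lemma~\ref{lem:window}, the seminorm $\|\cdot\|_A$ of each term is at most the corresponding integral in Lemma~\ref{lem:step}. The sum of those integrals has expectation at most
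\[
4\sum_{m\ge0}e^{-\kappa2^mT_0/48}+O(n^{-c}\log\log n)+o(1).
\]
Apply Markov's inequality, and let $n\to\infty$ and then $T_0\to\infty$.
\end{proof}

\subsection{Estimation in the presence of false nulls}

\begin{proposition}\label{prop:est}
Under \eqref{dep} and \eqref{trade}, $\|\hat\Lambda-\Pi_1\|_A\to0$ in probability for each fixed $A$.
\end{proposition}

\begin{proof}
Let $K_1$ and $K_2$ be the smaller and the larger of $K$ and $\lfloor\kappa u^2\rfloor$. Then $K_1\to\infty$ and $K_2\le(\log n)/40$. By \eqref{trade} and $L=o(\log n)$, we have $L\le e^{-10}K_1$ for large $n$. Condition \eqref{dep} gives
\begin{equation}\label{eta}
\EE\eta_k^2\le k!\,(r^k+Cn^{-1/2}).
\end{equation}

Let $Q(\omega)=\sum_{k\le K}\eta_k(\ii\omega)^k/k!$ and $|\omega|\le u/3$. Then $r\omega^2\le L$ and $e^{\omega^2}\le n^{1/4}$. By \eqref{expand}, orthogonality and \eqref{eta}, the null part of $\hat F(\omega)$ differs from $Q(\omega)$ by a variable with second moment at most $\sum_{k>K}L^k/k!+Cn^{-1/4}$. Whatever the means are, the non-null part has second moment at most
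\[
n^{-2}\sum_{i,j\in\cI_1}e^{\omega^2\rho_{ij}}\le\epsilon_n^2e^L+Cn^{-1/4}.
\]
Use \eqref{tail} with $x=e^{10}$, together with $1/n\le\epsilon_n\le e^{-40K}$. We obtain
\begin{equation}\label{FQ}
\sup_{|\omega|\le u/3}\EE|\hat F(\omega)-Q(\omega)|^2\le Ce^{-9K}.
\end{equation}

By the three-term recurrence, the absolute coefficients of the $l$th Legendre polynomial sum to at most $(5/2)^l$. Expanding in these polynomials shows that the absolute coefficients of any polynomial of degree at most $K$ sum to at most $(K+1)(5/2)^K\le5^K$ times its root mean square on $[-1,1]$. Apply this to $x\mapsto(\hat Q-Q)(ux/3)$. As $\hat Q-Q$ is the projection of $\hat F-Q$, \eqref{FQ} yields
\begin{equation}\label{err1}
\sum_{k\le K}\frac{(2u)^k}{k!}|\hat\eta_k-\eta_k|=O_P(30^Ke^{-9K/2})=O_P(e^{-K}).
\end{equation}

Next, \eqref{eta} gives, for any integer $J\ge0$,
\begin{equation}\label{err2}
\EE\sum_{J<k\le K_2}\frac{(2u)^k}{k!}|\eta_k|\le\sum_{k>J}\Big\{\frac{(8L)^k}{k!}\Big\}^{1/2}+Cn^{-1/4}\sum_{k\le K_2}\Big\{\frac{(8\log n)^k}{k!}\Big\}^{1/2}.
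\end{equation}
We bound both terms using $y^k/k!\le x^{-k}e^{xy}$. With $x=e^{-6}$, the second term is at most $Cn^{-1/4}\exp(3K_2+4e^{-6}\log n)\le Cn^{-1/10}$. With $x=e^4$ and $J=K_1$, the first is at most $C\exp(-2K_1+4e^4L)\le Ce^{-K_1}$.

Finally, let $3u/4\le t\le u$ and $k\le u^2$. For $y\ge0$ we have $|H_k(t+y)|\le(2u)^ke^{uy/2}$ and $\phi(t+y)\le\phi(t)e^{-3uy/4}$. Hence
\begin{equation}\label{cint}
u\int_t^\infty|c_k|\le u\int_0^\infty y\,|H_k(t+y)|\,\phi(t+y)\,dy\le C(2u)^k\bP(t).
\end{equation}
Take $t=M-A/u$. By Lemma~\ref{lem:loc}, \eqref{err1} and \eqref{err2},
\[
\|\hat\Lambda-\Pi_1\|_A=O_P\big(e^{2L}(e^{-K_1}+n^{-1/10})\big)=o_P(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poisson}}

\emph{Step 1: two estimates at the last scale.} Fix $T\ge1$ and put $h=T/u^2$. Define the $\cF_h$-measurable functions
\[
\Lambda=\Lambda_h,\qquad G(t)=u\int_t^\infty\Lambda,\qquad\Delta(t)=\max_j\bP(a_j)+\sum_{i\ne j}|\rho_{ij}|\psi(a_i)\psi(a_j).
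\]
Both $\Lambda$ and $G$ are continuous and strictly decreasing, and $G(t)=\sqrt T\sum_j\int_{a_j}^\infty\bP$.

Let $t\ge t_h$. We use $\int_a^\infty\bP=a^{-1}\bP(a)\{1+O(a^{-2})\}$ together with \eqref{good}. If $|a_j-b|\le4\sqrt{\delta T}$, then the $j$th terms of $G$ and $\Lambda$ have ratio $1+O(\sqrt\delta+1/T)$. Otherwise both terms are at most $Ce^{-a_j^2/2}\le Cw_je^{-8\delta T}$. So, with an absolute constant $C$,
\begin{equation}\label{slope}
|G(t)-\Lambda(t)|\le C(\sqrt\delta+1/T)\Lambda(t)+Ce^{-4\delta T}\qquad(t\ge t_h).
\end{equation}
Also $\psi(a_j)\le w_je^{b^2/2}$ by \eqref{psi}. Hence \eqref{good}, \eqref{R} and \eqref{E} give
\begin{equation}\label{Delta}
\sup_{t\ge t_h}\Delta(t)\le e^{-T/10}+re^{8\delta T+2T}+R_h((1-\delta_0)u)=e^{-T/10}+o_P(1).
\end{equation}

\emph{Step 2: choice of parameters.} Given an integer $\ell\ge2$, take $A=\ell$, then $\delta$ small, and then $T=T_0$ large. Combine Propositions~\ref{prop:multi} and~\ref{prop:est}, Lemma~\ref{lem:window}, \eqref{slope} and \eqref{Delta}. For all large $n$, with probability at least $1-1/\ell$,
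\begin{equation}\label{three}
|\hat G-G|\le\frac1\ell,\qquad|G-\Lambda|\le\frac{1+\Lambda}\ell,\qquad\Delta\le\frac1\ell\qquad\text{on }[M-\ell/u,\infty).
\end{equation}
By a diagonal argument, we may let $\ell=\ell_n\to\infty$ so slowly that $\ell_n\le u$ and \eqref{three} holds with probability tending to one. From now on $h$ is the scale belonging to $\ell_n$, and $\underline t=M-\ell_n/u$. Limits of random quantities are in probability.

\emph{Step 3: locating $\hat t$.} Since $G'=-u\Lambda$, \eqref{three} shows that for every fixed $\zeta>0$,
\begin{equation}\label{logslope}
(\log G)'=-(1+o_P(1))\,u\quad\text{uniformly on }\{t\ge\underline t:G(t)\ge\zeta\}.
\end{equation}
A conditional union bound at the $\cF_h$-measurable level $\Lambda^{-1}(2\zeta)$ gives $\PP\{\Lambda(M)<2\zeta\}\le2\zeta$. So, with probability at least $1-2\zeta-o(1)$, we have $G(M)\ge\zeta$ and hence $G(\underline t)\ge\zeta e^{\ell_n/2}$. Thus $G(\underline t)\to\infty$.

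Let $t^*$ be the $\cF_h$-measurable solution of $G(t^*)=1$. By \eqref{logslope}, $u(t^*-\underline t)\to\infty$. By \eqref{logslope} and \eqref{three}, for every fixed real $x$,
\begin{equation}\label{limits}
G(t^*+x/u)\to e^{-x},\qquad\Lambda(t^*+x/u)\to e^{-x},\qquad\Delta(t^*+x/u)\to0.
\end{equation}
For $x>0$ it follows that, with probability tending to one, $\hat G(t^*-x/u)>1$ and $\hat G<1$ on $[t^*+x/u,\infty)$. Therefore $u(\hat t-t^*)\to0$.

Since $\EE G(u)\le n\bP(u)\to0$, we also have $\underline t\le\hat t\le u$ with probability tending to one. Thus $\hat t/u\to1$, and so $\log\hat n/\log n\to1$.

\emph{Step 4: the Poisson limit.} Apply \eqref{pgf} conditionally on $\cF_h$ and use \eqref{limits}. For $z\in[0,1]$,
\[
\EE[z^{N(t^*+x/u)}\mid\cF_h]\to\exp\{-(1-z)e^{-x}\}.
\]
By bounded convergence, $N(t^*+x/u)$ converges in law to $\mathrm{Poisson}(e^{-x})$. With probability tending to one, the count in the theorem is $N(\hat c)$, where $\bP(\hat c)=\hat\tau_n\bP(\hat t)$. Mills' ratio and Step 3 give $u(\hat c-t^*)\to x_0=-\log\tau$. So, for each $\zeta>0$, with probability tending to one,
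\[
N(t^*+(x_0+\zeta)/u)\le N(\hat c)\le N(t^*+(x_0-\zeta)/u).
\]
Letting $\zeta\downarrow0$ proves the Poisson limit.

\emph{Step 5: the case $L\to0$.} By \eqref{err1}, and by \eqref{err2} with $J=0$, we have $\hat\eta_0\to1$ and $\sum_{1\le k\le K}(2u)^k|\hat\eta_k|/k!\to0$. Also $u\int_{\hat t}^\infty\bP=(1+o_P(1))\bP(\hat t)$. With probability tending to one, \eqref{cint} then gives
\[
1=\hat G(\hat t)=(1+o_P(1))\,n\bP(\hat t).
\]
Thus $\hat n/n\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The hypotheses give $L\to\infty$ and $\epsilon_n=n^{-o(1)}$. Let $m=\lfloor\epsilon_nn\rfloor$. Make the first $m$ coordinates independent of each other and of the rest, and give the remaining $n-m$ coordinates equicorrelation $r_n$. Let $M^{\rm eq}$ be the maximum of this second group.

Let $\PP_0$ be the law under the global null. Let $\PP_1$ be the law when the first $m$ means equal $1/n$ and the others vanish. Both configurations are admissible, and their total variation distance is at most $\sqrt m/n\to0$.

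Suppose that a cutoff $\tilde c$ has $FWER\to\alpha$ under $\PP_1$. This means $\PP_1(\tilde c<M^{\rm eq})\to\alpha$, and so $\PP_0(\tilde c<M^{\rm eq})\to\alpha$. Under $\PP_0$, on this event, the number of false rejections is at least $\#\{i\le m:X_i>M^{\rm eq}\}$. Given $M^{\rm eq}$, this count is Binomial. By \eqref{equi}, its mean satisfies
\[
m\bP(M^{\rm eq})=(1+o(1))\,\epsilon_n\,e^{(1+o_P(1))L}\longrightarrow\infty
\]
in probability. So the number of false rejections under $\PP_0$ is not $O_P(1)$. \qed

\section{Proof of the result in Section~\ref{sec4}}

\subsection{Proof of Theorem~\ref{thm:power}}

By Theorem~\ref{thm:poisson}, $\hat n\bP(M)$ converges in law to a standard exponential variable, while $\hat n\bP(\hat c)\to-\log(1-\alpha)$ in probability. Hence $\log\bP(\hat c)-\log\bP(M)=O_P(1)$. Since $M/u\to1$ in probability, Mills' ratio gives $\hat c-M=O_P(1/u)$.

The statistic with the largest mean equals $\max_i\mu_i+O_P(1)$, and $\PP(M\le u)\to1$. This proves the first claim on power. If all correlations are at least $s_n$, then Lemma~\ref{lem:LS} shows that $M$ is stochastically dominated by $\sqrt{s_n}\,\xi+\sqrt{1-s_n}\,M'$, with $M'$ as in Lemma~\ref{lem:loc}. So $(M-\sqrt{1-s_n}\,u)_+=O_P(1)$, which proves the second. \qed

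\section{Proof of the result in Section~\ref{sec5}}

\subsection{Proof of Theorem~\ref{thm:two}}

The vector $(X,-X)$ has $2n$ coordinates, at most $2\epsilon_nn$ nonzero means, and $O(n^{1+\nu})$ correlations larger than $r_n$ in absolute value. Its off-diagonal correlations are $-1$ and $\pm\rho_{ij}$ with $i\ne j$. In the both-sided problem, the bound $\gamma$ in \eqref{dep} is required of this doubled vector, on which the procedure operates. That is, Theorem~\ref{thm:two} assumes
\[
\max_{i\ne j}|\rho_{ij}|\le\gamma,
\]
as do \citet{DDa}. Theorem~\ref{thm:poisson} allows singular matrices and means of either sign, so it applies to $(X,-X)$.

Since $\hat n_\pm\to\infty$ in probability, the cutoff is positive with probability tending to one. In that case at most one of $X_i$ and $-X_i$ exceeds it. The number of null exceedances of $(X,-X)$ is then the number of false rejections of Test Procedure~\ref{tp3}, and the result follows. \qed

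\end{document}
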